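# Sample Complexity of Delay-Constrained Design of Constant-Rate Queues over I.I.D. Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-latency wireless links are dimensioned from a finite record of channel measurements, yet they may miss a deadline only with a very small probability $\delta$. Optimization-based designs usually replace this probability by an effective capacity approximation, which leaves open how much training the exact requirement demands.

This work answers the question for a slotted queue with a constant arrival rate, i.i.d. fading of unknown law, and a fixed deadline of $W\ge2$ slots after the arrival slot. The designer must attain a fraction $1-\epsilon$ of the best feasible rate, with violation probability at most $(1+\epsilon)\delta$. For all sufficiently small $\epsilon$ and $\delta$, we show that the worst-case number of samples is $\epsilon^{-3}\delta^{-2/(W+2)}$, up to factors depending on $W$ and powers of $\log(1/\epsilon)$. The lower bound holds for every algorithm and uses four-state channels. The exponent $2/(W+2)$ persists for every $\epsilon<1/(W+1)$ and under any constant-factor relaxation of $\delta$. For $W\ge3$ it exceeds the exponent $1/W$ suggested by effective capacity. The matching upper bound rests on an inequality for the maximum of a random walk.

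## I. Introduction

Control and automation traffic comes with service agreements of a demanding kind: data must be delivered within a few slots, except with a probability as small as $10^{-9}$. An operator who knows the fading distribution can compute the largest arrival rate that honors such an agreement. In practice the distribution has to be measured, and the length of the training phase becomes a design cost.

Thomdapu and Rajawat [1] cast several queuing design problems as stochastic programs involving non-linear functions of expectations. For convex problems, they bound the optimality gap and constraint violation by $\mathcal O(T^{-1/12})$ after $T$ samples. Their Example 4 concerns delay violation over a fading channel. To fit it into their framework, they approximate the violation probability by an exponential, and its exponent by a function of two moments. This paper asks how well any method can solve the design problem behind that approximation. We take constant arrivals, the setting in which effective capacity is defined [4].

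A natural guess is that about $\delta^{-1/W}$ samples suffice. The effective capacity test compares the mean of a $[0,1]$-valued variable with $\delta^{1/W}$, and that many samples resolve such a mean. The guess is wrong for $W\ge3$. For fixed $W\ge2$ and $\epsilon<1/(W+1)$, the correct order as $\delta\to0$ is $\delta^{-2/(W+2)}$. The reason is that one complete outage can do the damage of two weak slots. Outages whose probability is the square of that of a weak slot must therefore be detected. We prove that no i.i.d. channel is harder in order.

We also determine the dependence on accuracy. For fixed $W$ and small fixed $\delta$, the best guarantee that holds for all i.i.d. channels decays as $T^{-1/3}$, up to logarithms. This limits every refinement of [1] that targets the exact constraint.

Sec. II states the problem and the hard channels. Sec. III gives the design rule and the bounds, Sec. IV evaluates them, and Sec. V closes with open questions.

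### A. Related Work

The rate in [1] was improved to $T^{-1/4}$ in [2], and to $T^{-1/2}$ in [3] under layer-wise convexity. These results assume compositional constraints with bounded smoothness constants. They do not cover the exact stationary delay tail.

Rate selection from channel samples was studied in [5] for a link without a queue. There the non-parametric problem is the estimation of a $\delta$-quantile, which takes about $1/\delta$ samples. Our feasibility requirement is of the "probably correct" type introduced there.

For queues, estimation error has been analyzed in admission control [6], [8] and in Bayesian ruin prediction [7]. The closest recent work is [9], which identifies optimal data-driven capital buffers in ruin models on the large deviations scale. That scale lets the buffer grow, so it does not see the effect of a single slot, which determines our exponent. The influence of an unobserved input tail on long sums is examined in [10]. Plug-in estimation of the waiting time distribution of a fixed queue is treated in [11]. To our knowledge, the minimax sample complexity of the present problem has not been determined before.

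Several of our tools are standard. Lemma 1 is the two-sided exponential bound of Lundberg and Kingman [12], and the lower bounds use the two-point method [15]. Combining monotonicity with a confidence band for the distribution function follows an idea from auction learning [13]. The new ingredients are the hard channels and Lemma 2.

## II. Problem Formulation and Examples

### A. Problem Formulation

At the start of every slot, $a\ge0$ bits join a first-in-first-out queue. In slot $t$ the link can serve $c_t=B\log(1+p\zeta_t)$ bits, where $p>0$ is the power and $\zeta_t\ge0$ is the channel gain. We first fix $p$ and write $\nu$ for the law of $c_t$. Every law on $[0,\infty)$ arises in this way.

The bits arriving in slot $0$ are *late* if some of them remain after slot $W$. In steady state they find the backlog $Q=\sup_{k\ge0}(ka-\sum_{t=-k}^{-1}c_t)$, so they are late exactly when $Q+a>c_0+\dots+c_W$. Reversing time, the violation probability is
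$$
\Phi_\nu(a)=\mathbb P\Big(\sup_{n\ge0}\sum_{t=1}^n(a-c_t)>Wa\Big)
=\mathbb P\Big(\exists\, n>W:\ \sum_{t=1}^nc_t<(n-W)a\Big).
$$
This function is non-decreasing and left-continuous. It vanishes at $0$ and tends to $1$ as $a\to\infty$. For $\delta\in(0,1)$, the design problem
$$
A_\nu(\delta)=\max\{a\ge0:\ \Phi_\nu(a)\le\delta\}\tag{$\mathcal P$}
$$
therefore has a finite solution.

A *rule* is any measurable, possibly randomized, map from $T\ge1$ samples of $\nu$ to a rate $\hat a$. As in [1], we allow both an optimality gap and a constraint violation. We call $\hat a$ an *$(\epsilon,\delta)$-solution* if
$$
\hat a\ge(1-\epsilon)A_\nu(\delta)\qquad\text{and}\qquad\Phi_\nu(\hat a)\le(1+\epsilon)\delta.\tag{1}
$$
Let $T^\star(\epsilon,\delta)$ be the least $T$ for which some rule achieves (1) with probability at least $3/4$ under every $\nu$. Throughout, we write
$$
V=W+2,\qquad \tau=\frac{2}{W+2},\qquad s=\frac{W}{W+1}.
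$$

### B. Channels that are hard to learn

Both examples use the following states.

| State | Outage | Weak | Neutral | Strong |
|---|---|---|---|---|
| Service $c$ | $0$ | $1-s$ | $1$ | $1+s$ |
| Step $1-c$ at rate $a=1$ | $1$ | $s$ | $0$ | $-s$ |

*1) Example 1: A hidden outage.* Let $\xi=\delta^{1/V}$. Under $\nu$, a slot is weak with probability $q=\xi/(1+\xi)$ and strong otherwise. At rate one the steps are $\pm s$. Since $W=(W+1)s$, a violation requires the walk to reach $Vs$. The gambler's ruin formula gives
$$
\Phi_\nu(1)=\Big(\frac q{1-q}\Big)^V=\delta.\tag{2}
$$
Obtain $\mu$ from $\nu$ by moving mass $\omega\le1/2$ from the strong state to the outage state. One outage and $W$ weak slots serve only $s$ bits in total. Hence
$$
\Phi_\mu(a)\ge(W+1)\,\omega q^W\qquad\text{for every }a>s.\tag{3}
$$
Outages thus matter once $\omega$ is of order $q^2$, that is, of order $\delta^\tau$.

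*2) Example 2: Dilution by neutral slots.* Under $\nu_{\rho,q,\omega}$, a slot is neutral with probability $1-\rho$ and *active* otherwise. An active slot is an outage, weak, or strong with probabilities $\omega$, $q$, and $1-q-\omega$. Neutral slots leave the violation probability at rate one unchanged, but they use up training samples. Taking $\rho$ only slightly larger than $\epsilon$ will produce the third power of $1/\epsilon$.

## III. Plug-In Design and Its Optimality

### A. Assumptions

**A1.** The channel gains in the training and operational phases are i.i.d.

**A2.** The arrival rate is constant, and the deadline $W\ge2$ is an integer.

No moment bound, density, or stability margin is assumed.

### B. Proposed Algorithm

The rule solves $(\mathcal P)$ for the empirical law and then reduces the rate slightly. Our concern is the number of samples, and we make no claim about running time.

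> **Algorithm 1: Plug-in design with back-off**
>
> 1. **Input:** samples $c_1,\dots,c_T$, accuracy $\epsilon\le1/5$, target $\delta\le1/8$.
> 2. Form the empirical law $\hat\nu$ and set $\kappa=\epsilon/13$.
> 3. **Output:** $\hat a=(1-\kappa)\,A_{\hat\nu}\big((1+6\kappa)\delta\big)$.

### C. Performance Analysis

The analysis bounds the effect of unseen outages, deduces that $\Phi$ is stable within a band of distribution functions, and shows that $\hat\nu$ lies in that band. We start with the classical link to effective capacity, proved in Appendix A for completeness.

**Lemma 1.** Let $a,\gamma>0$. For any integer deadline $W\ge0$:

(a) if $\mathbb E_\nu e^{-\gamma c/a}\le e^{-\gamma}$, then $\Phi_\nu(a)\le e^{-\gamma W}$;

(b) if $\Phi_\nu(a)\le e^{-\gamma(W+1)}$, then $\mathbb E_\nu e^{-\gamma c/a}\le e^{-\gamma}$.

An outage costs at most one slot of the deadline. The next lemma, proved in Appendix B, limits the harm done by losing $j$ slots.

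**Lemma 2.** Let $S_n$ be a random walk with $S_0=0$ and i.i.d. steps at most $1$, and let $u(x)=\mathbb P(\sup_{n\ge0}S_n>x)$. If $W\ge2$ is an integer and $u(W)\le d$ with $d\in(0,1]$, then
$$
u(W-j)\le2\,d^{\,1-j\tau}\qquad\text{for every integer }j\ge1.
$$

The constant $\tau$ cannot be reduced: the walk of Example 1 has $u(W)=\delta$ and $u(W-1)=\xi^W=\delta^{1-\tau}$.

To define the band, fix $0<\kappa\le e^{-4}$ and $0<\delta\le1/8$, and set
$$
\ell=\log\frac1\kappa,\quad R=\delta^{-\tau},\quad H=\Big\lceil\frac{4V\ell}{\kappa}\Big\rceil,\quad \eta=\frac{\kappa}{4V},\quad h=\frac{\kappa}{HR\ell},\quad t_0=\frac h\eta,
$$
$$
w(t)=h\Big(1+\frac{\min\{t,1-t\}}{t_0}\Big)^{(1+1/\ell)/2},\qquad 0\le t\le1.
$$
Note that $w(0)=w(1)=h$ and $|w'|\le\eta<1$. Let $F_\nu$ denote the distribution function of $\nu$. The next two lemmas are proved in Appendix C.

**Lemma 3.** Let $\mu,\nu$ be laws on $[0,\infty)$ with $F_\mu\le F_\nu+w(F_\nu)$ pointwise, and let $d\in[\delta,2\delta]$. If $\Phi_\nu(a)\le d$, then $\Phi_\mu((1-\kappa)a)\le(1+6\kappa)d$.

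**Lemma 4.** If $T\ge2560\,V^2\ell^3R/\kappa^3$, then with probability at least $3/4$,
$$
|F_{\hat\nu}-F_\nu|\le\min\{w(F_\nu),\,w(F_{\hat\nu})\}\quad\text{pointwise}.\tag{4}
$$

The last lemma, proved in Appendix D, extracts from Example 2 two similar channels that require different rates.

**Lemma 5.** Let $0<\epsilon\le4^{-(W+4)}$ and $0<\delta\le32^{-V}$. There are laws $\nu,\mu$ on the four states of Sec. II-B such that
$$
\Phi_\nu(1)=\delta,\qquad\Phi_\mu(1-\epsilon)>(1+\epsilon)\delta,\qquad
\mathrm{KL}(\mu\|\nu)\le100(W+1)16^V\epsilon^3\log(1/\epsilon)\,\delta^\tau.
$$

These lemmas combine to give the main result.

**Theorem 1.** Under A1–A2,
$$
\frac{1}{200(W+1)16^{W+2}}\cdot\frac{\delta^{-2/(W+2)}}{\epsilon^3\log(1/\epsilon)}
\ \le\ T^\star(\epsilon,\delta)\ \le\
C\,W^2\,\frac{\log^3(1/\epsilon)}{\epsilon^3}\,\delta^{-2/(W+2)},
$$
where $C$ is an absolute constant. The upper bound is achieved by Algorithm 1 for $\epsilon\le1/5$ and $\delta\le1/8$. The lower bound holds for $\epsilon\le4^{-(W+4)}$ and $\delta\le32^{-(W+2)}$, even when the four possible service values are known.

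*Proof.* For the upper bound, note that $\kappa=\epsilon/13\le e^{-4}$, and suppose that (4) holds. Lemma 3 then applies in both directions between $\nu$ and $\hat\nu$.

Starting from $\Phi_\nu(A_\nu(\delta))\le\delta$, it gives
$$
\Phi_{\hat\nu}\big((1-\kappa)A_\nu(\delta)\big)\le(1+6\kappa)\delta.
$$
Hence $\hat a\ge(1-\kappa)^2A_\nu(\delta)\ge(1-\epsilon)A_\nu(\delta)$.

In the other direction, take $d=(1+6\kappa)\delta\le2\delta$. Since $\Phi_{\hat\nu}(A_{\hat\nu}(d))\le d$, we obtain
$$
\Phi_\nu(\hat a)\le(1+6\kappa)^2\delta\le(1+13\kappa)\delta=(1+\epsilon)\delta.
$$
Lemma 4 and the inequality $\ell\le3\log(1/\epsilon)$ now give the upper bound.

For the lower bound, take the laws of Lemma 5. An $(\epsilon,\delta)$-solution is at least $1-\epsilon$ under $\nu$, and less than $1-\epsilon$ under $\mu$. If one rule succeeds under both with probability $3/4$, the total variation distance between $\mu^{\otimes T}$ and $\nu^{\otimes T}$ is at least $1/2$. Pinsker's inequality yields $T\cdot\mathrm{KL}(\mu\|\nu)\ge1/2$, and the claim follows. ∎

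The exponent of $\delta$ already appears at coarse accuracy.

**Theorem 2.** Assume A1–A2, and let $0<\epsilon<1/(W+1)$, $K\ge1$, and $\delta\in(0,1)$. Suppose that, for every law $\nu$ on $[0,2]$, a rule satisfies each of
$$
\hat a\ge(1-\epsilon)A_\nu(\delta),\qquad\Phi_\nu(\hat a)\le K\delta
$$
with probability at least $3/4$. Then
$$
T\ \ge\ \frac{W}{2K\,(1+\delta^{1/(W+2)})^{W}}\ \delta^{-2/(W+2)}.\tag{5}
$$

*Proof.* Use Example 1 with $\omega=K\xi^2(1+\xi)^W/W$. The right side of (5) equals $1/(2\omega)$, so we may assume $\omega\le1/2$.

By (2), the rule returns $\hat a\ge1-\epsilon>s$ with probability at least $3/4$ under $\nu$. By (3), every $a>s$ has $\Phi_\mu(a)\ge(W+1)K\delta/W>K\delta$. So the event $\hat a>s$ has probability at most $1/4$ under $\mu$. The two sample laws are within total variation distance $T\omega$, and therefore $T\omega\ge1/2$. ∎

By Markov's inequality, Theorem 2 with $K=4$ also covers rules whose feasibility guarantee is $\mathbb E\,\Phi_\nu(\hat a)\le\delta$. Together, the two theorems give
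$$
T^\star(\epsilon,\delta)=\Theta\big(\delta^{-2/(W+2)}\big)\quad\text{as }\delta\to0,
$$
for every fixed $W\ge2$ and $0<\epsilon<1/(W+1)$.

An effective capacity design avoids these lower bounds by competing with a weaker benchmark. Let $A^-_\nu(\delta)$ be the optimal rate for the shorter deadline $W-1$. Appendix E proves the following.

**Proposition 1.** Assume A1–A2, $\epsilon\le1/5$, and $\delta\le1/8$. With $T\ge320\,W^2\epsilon^{-2}\delta^{-1/W}$ samples, a rule based on the empirical effective capacity achieves $\hat a\ge(1-\epsilon)A^-_\nu(\delta)$ and $\Phi_\nu(\hat a)\le(1+\epsilon)\delta$ with probability at least $3/4$.

**Table I.** Samples needed to meet deadline $W$, for fixed $W\ge2$ and small $\epsilon,\delta$. Powers of $\log(1/\epsilon)$ are omitted.

| Benchmark rate | Number of samples | Status |
|---|---|---|
| Optimum for deadline $W-1$ | $\epsilon^{-2}\delta^{-1/W}$ | sufficient |
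| Optimum for deadline $W$ | $\epsilon^{-3}\delta^{-2/(W+2)}$ | necessary and sufficient |

*Remark (power allocation).* The event (4) is unchanged by a continuous, strictly increasing transformation of the samples. It therefore holds for all $p>0$ at once. For $N$ parallel queues, run Algorithm 1 on an odd number of independent batches, at least $8\log(N/\beta)$ of them, and let $\hat a_i(p)$ be the median output for queue $i$. The rates satisfying (1) form an interval. By Hoeffding's inequality, with probability at least $1-\beta$, every $\hat a_i(p)$ is an $(\epsilon,\delta)$-solution. The powers can then be optimized under a shared budget without further samples.

## IV. Numerical Results

Table II evaluates the closed-form expressions at $\delta=10^{-9}$. The constants in our upper bounds are large and have not been optimized, so the two middle columns indicate scale only.

**Table II.** Sample sizes at $\delta=10^{-9}$.

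| $W$ | $\delta^{-1/W}$ | $\delta^{-2/(W+2)}$ | Bound (5) with $K=2$, rounded down |
|---|---|---|---|
| 2 | 31,623 | 31,623 | 15,635 |
| 3 | 1,000 | 3,981 | 2,848 |
| 4 | 178 | 1,000 | 882 |
| 7 | 19 | 100 | 89 |

For $W=4$, about 3% of the slots in Example 1 are weak, and rate one meets the target exactly. By (3), adding one outage per thousand slots raises the violation probability above $4\times10^{-9}$, even after the rate is cut by 19%.

## V. Conclusion

For constant arrivals, i.i.d. fading, a fixed deadline $W\ge2$, and small $\epsilon,\delta$, near-optimal rate selection takes $\epsilon^{-3}\delta^{-2/(W+2)}$ samples in the worst case, up to $W$-dependent constants and powers of $\log(1/\epsilon)$. A plug-in design attains this order. Our bounds do not match in the logarithms or in the dependence of the constants on $W$. The exponent for $\epsilon\ge1/(W+1)$, and the extensions to random arrivals and correlated fading, remain open.

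## Appendix A: Proof of Lemma 1

Let $S_n=\sum_{t\le n}(1-c_t/a)$, and let $\sigma$ be the first $n$ with $S_n>W$. In part (a), $e^{\gamma S_n}$ is a non-negative supermartingale, and Ville's maximal inequality gives the claim.

For part (b), suppose that $\mathbb Ee^{\gamma S_1}>1$. By continuity, $\mathbb Ee^{\theta S_1}>1$ for some $\theta\in(0,\gamma)$. Then $e^{\theta S_{n\wedge\sigma}}$ is a submartingale bounded by $e^{\theta(W+1)}$, so it converges. On $\{\sigma=\infty\}$ its limit is almost surely zero, because a walk whose steps are not identically zero has no finite limit. Hence $1\le e^{\theta(W+1)}\Phi_\nu(a)$, which contradicts the hypothesis. ∎

## Appendix B: Proof of Lemma 2

Write $M=\sup_{n\ge0}S_n$ and $\bar u(x)=\mathbb P(M\ge x)$. For $x\ge0$, let $\sigma_x$ be the first time the walk exceeds $x$. When this time is finite, $S_{\sigma_x}\in(x,x+1]$. The strong Markov property therefore gives, for $x,y\ge0$,
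$$
u(x)\,\bar u(y)\le u(x+y),\qquad u(x+y+1)\le u(x)\,u(y).\tag{6}
$$

*Step 1: $u(2)\le2u(1)^{3/2}$.* We may assume $u(1)>0$. Define
$$
\phi(y)=\mathbb P(\sigma_1<\infty,\ S_{\sigma_1}>1+y).
$$
Clearly $\phi(y)\le u(1)$. We claim that also $\phi(y)\le u(y)^2$. This is trivial for $y<0$.

Let $y\ge0$ and suppose that $S_{\sigma_1}>1+y$. The last step is at most one, so $S_{\sigma_1-1}>y$. It follows that $\sigma_y<\sigma_1$, and hence $S_{\sigma_y}\le1$. After time $\sigma_y$, the walk therefore rises by more than $y$ again. The strong Markov property at $\sigma_y$ proves the claim.

Let $M'$ be an independent copy of $M$. The strong Markov property at $\sigma_1$ gives $u(2)=\mathbb E\,\phi(1-M')$. Put $U=\bar u(M')$, which satisfies $\mathbb P(U\le t)\le t$. We have
$$
u(1-M')\,U\le u(1).
$$
Indeed, this follows from (6) when $M'\le1$, and from $U\le u(1)$ when $M'>1$. Consequently,
$$
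u(2)\le\mathbb E\min\Big\{u(1),\frac{u(1)^2}{U^2}\Big\}
\le\int_0^1\min\Big\{u(1),\frac{u(1)^2}{t^2}\Big\}dt\le2u(1)^{3/2}.
$$

*Step 2: all integer levels.* By (6), $u(m+2)\le u(m)u(1)$. Induction from $m=1$ and $m=2$ gives
$$
u(m)\le2\,u(1)^{(m+1)/2},\qquad m\ge1.\tag{7}
$$

*Step 3: conclusion.* Let $1\le j\le W-1$ and $m=W-j$. By (6) and (7),
$$
d\ge u(W)\ge u(m)\,u(1)^j\ge\big(u(m)/2\big)^{1+2j/(m+1)}.
$$
Rearranging,
$$
u(m)\le2\,d^{\,1-2j/(W+j+1)}\le2\,d^{\,1-j\tau}.
$$
For $j\ge W$, the assumption $W\ge2$ gives $j\tau\ge1$, and the bound is trivial. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The case $a=0$ is trivial, so rescale to $a=1$ and put $a'=1-\kappa$. Let $E$ be the event that $\sum_{t\le n}(a'-c_t)>Wa'$ for some $n\le H$.

The function $G(t)=t+w(t)-h$ is a distribution function on $[0,1]$ with density $1+w'$. Let $\nu'$ be the law with distribution function $G(F_\nu)$. We first truncate time, and then pass from $\nu$ to $\nu'$ and from $\nu'$ to $\mu$.

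*Step 1: truncation.* Let $\gamma=\log(1/d)/(W+1)$. Then $\gamma\ge1/V$ and $e^\gamma\le R$. Lemma 1(b) gives $\mathbb E_\nu e^{-\gamma c}\le e^{-\gamma}$.

Since $w(t)\le h+\eta t$, each $\pi\in\{\nu',\mu\}$ satisfies $F_\pi\le(1+\eta)F_\nu+h$. Thus
$$
\mathbb E_\pi e^{-\gamma c}=\int_0^\infty\gamma e^{-\gamma x}F_\pi(x)\,dx\le e^{-\gamma}(1+\eta+hR).
$$
Both $\eta$ and $hR$ are at most $\kappa\gamma/4$, so $\mathbb E_\pi e^{\gamma(a'-c)}\le e^{-\kappa\gamma/2}$. By Ville's inequality applied from time $H$, a violation after time $H$ has probability at most
$$
e^{-H\kappa\gamma/2}\le d^{2\ell}\le\kappa d,
$$
where we used $d\le1/e$. Therefore
$$
\Phi_\pi(a')\le\pi^{\otimes H}(E)+\kappa d,\qquad\pi\in\{\nu',\mu\}.\tag{8}
$$

*Step 2: reweighting.* The parameters satisfy $t_0\le1/2$ and $1/t_0\le\frac54\ell^2R/\kappa\le R/\kappa^2$. As $\ell\ge4$, this gives $t_0^{-1/\ell}\le e^2R^{1/4}$. Hence
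$$
\int_0^1(w')^2\,dt\le2\eta^2\int_0^{1/2}(1+t/t_0)^{1/\ell-1}dt
\le2\eta h\ell\,t_0^{-1/\ell}\le2e^2\eta h\ell R^{1/4}.\tag{9}
$$

The variable $F_\nu^{-1}(U)$ has law $\nu$ when $U$ is uniform, and law $\nu'$ when $U$ has density $1+w'$. Also $\nu^{\otimes H}(E)\le\Phi_\nu(1)\le d$. Hölder's inequality with exponent $k=\log(1/\delta)/\kappa$ gives
$$
(\nu')^{\otimes H}(E)\le d^{\,1-1/k}\Big(\int_0^1(1+w')^k\,dt\Big)^{H/k}.
$$
The first factor is at most $e^\kappa d$.

For the second factor, use $\int w'=0$ and
$$
(1+w')^k\le e^{kw'}\le1+kw'+\tfrac12k^2(w')^2e^{k\eta}.
$$
Put $x=k\eta=\frac18\log R$. By (9) and $Hh\ell=\kappa/R$, the logarithm of the second factor is at most
$$
\frac{Hk}{2}\,R^{1/8}\cdot2e^2\eta h\ell R^{1/4}=e^2\kappa\,xe^{-5x}\le\frac{e\kappa}{5}\le\kappa.
$$
Combining this with (8),
$$
\Phi_{\nu'}(a')\le(e^{2\kappa}+\kappa)d\le d':=(1+4\kappa)d,\qquad\text{where }\delta\le d'\le1.\tag{10}
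$$

*Step 3: additional outages.* Let $\nu''$ have distribution function $\min\{1,F_{\nu'}+h\}$ on $[0,\infty)$. By hypothesis, $F_\mu\le F_{\nu''}$. The event $E$ is decreasing in each $c_t$, so $\mu^{\otimes H}(E)\le(\nu'')^{\otimes H}(E)$.

As a measure, $\nu''$ is at most $\nu'$ plus an atom of mass $h$ at zero. Expand the product according to the set of slots that use this atom. Each such slot adds exactly one to the walk with steps $1-c_t/a'$. If there are $j$ such slots and $E$ occurs, the walk formed by the other slots exceeds $W-j$.

Let $u$ be the tail of the maximum of this walk under $\nu'$. By (10), $u(W)\le d'$, so Lemma 2 gives $u(W-j)\le2d'R^j$. Therefore
$$
\mu^{\otimes H}(E)\le\sum_{j=0}^H\binom Hjh^j\,u(W-j)
\le d'+2d'\big(e^{HhR}-1\big)\le(1+5\kappa)d,
$$
because $HhR=\kappa/\ell\le\kappa/4$. Applying (8) to $\mu$ completes the proof. ∎

*Proof of Lemma 4.* We may write $F_{\hat\nu}=\hat G(F_\nu)$, where $\hat G$ is the empirical distribution function of $T$ uniform variables. The process $Z_t=(\hat G(t)-t)/(1-t)$ is a martingale with $v(t):=\mathbb EZ_t^2=t/(T(1-t))$.

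We use the Birnbaum–Marshall inequality [14]. For a right-continuous martingale with $Z_0=0$ and continuous second moment $v$, and a positive, continuous, non-decreasing function $g$, it states that
$$
\mathbb P\Big(\sup_{t\le1/2}|Z_t|/g(t)\ge1\Big)\le\int_0^{1/2}g^{-2}\,dv.
$$
Take $g=w/2$. Since $v'\le4/T$ on $[0,1/2]$, the right side is at most
$$
\frac{16}{Th^2}\int_0^\infty(1+t/t_0)^{-1-1/\ell}\,dt=\frac{16\ell}{Th\eta}\le\frac18.
$$
The last step uses $1/(h\eta)\le20V^2\ell^2R/\kappa^3$. The interval $[1/2,1]$ is symmetric.

Thus $|F_{\hat\nu}-F_\nu|\le w(F_\nu)/2$ everywhere with probability at least $3/4$. As $w$ is $1$-Lipschitz, on this event $w(F_{\hat\nu})\ge w(F_\nu)/2$, and (4) follows. ∎

## Appendix D: Proof of Lemma 5

Consider Example 2 with $0<q\le1/32$ and $\omega\le2q^2$. Let $S_n=\sum_{t\le n}(1-c_t)$ and $P(q,\omega)=\mathbb P(\sup_nS_n>W)$. This probability does not depend on $\rho\in(0,1]$.

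*Step 1: violations occur early.* Let $Y_n$ be the integer walk that gains $2,1,0,-1$ in outage, weak, neutral, and strong slots, respectively. Since $1\le2s$, we have $S_n\le sY_n$. So $S_n>W$ implies $Y_n\ge V$.

With $z=1/(4q)$,
$$
\mathbb Ez^{Y_1}\le1-\rho+\rho\big(\tfrac18+\tfrac14+4q\big)\le1-\rho/2.
$$
Thus $z^{Y_n}$ is a supermartingale. For every real $r\ge0$, Ville's inequality gives
$$
\mathbb P(\exists\,n\ge r:\ S_n>W)\le(4q)^Ve^{-\rho r/2}.\tag{11}
$$
A violation occurs if the first $V$ active slots are weak, so $q^V\le P(q,\omega)\le(4q)^V$. By (11), $P$ is a uniform limit of polynomials, and hence continuous.

*Step 2: the two laws.* Since $\delta\le32^{-V}$, we can choose $q\le1/32$ with $P(q,q^2)=\delta$. Then $q^V\le\delta\le(4q)^V$. Set
$$
\rho=2(W+1)\,\epsilon\log(1/\epsilon),\qquad\theta=5\cdot4^V\epsilon.
$$
Both are at most one in the stated range of $\epsilon$. Let $\nu=\nu_{\rho,q,q^2}$ and $\mu=\nu_{\rho,q,(1+\theta)q^2}$. By construction, $\Phi_\nu(1)=\delta$.

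*Step 3: separation at rate one.* Couple the channels so that they agree except in *switched* slots, which are strong under $\nu$ and outages under $\mu$. An active slot is switched with probability $\theta q^2$. Every violation under $\nu$ is then a violation under $\mu$.

Suppose that the first $W$ active slots are weak and the next is switched. This has probability $\theta q^V$. Under $\mu$, the walk reaches $Ws+1>W$. Under $\nu$, no violation has occurred so far and $Y=W-1$, so a later violation has conditional probability at most $z^{-3}\le1/2$. Therefore
$$
\Phi_\mu(1)\ge\delta+\tfrac12\theta q^V=\delta+\tfrac52\epsilon(4q)^V.\tag{12}
$$

*Step 4: separation at rate $1-\epsilon$.* Every step of $S_n$ is a multiple of $1/(W+1)$. If $S_n>W$ for some $n<1/((W+1)\epsilon)$, then $S_n-n\epsilon>W$, and the violation persists at rate $1-\epsilon$. By (11) and the choice of $\rho$, violations at all other times have probability at most $\epsilon(4q)^V$. With (12), this gives
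$$
\Phi_\mu(1-\epsilon)\ge\delta+\tfrac32\epsilon(4q)^V>(1+\epsilon)\delta.
$$

*Step 5: divergence.* Bounding relative entropy by the $\chi^2$-divergence,
$$
\mathrm{KL}(\mu\|\nu)\le(\rho\theta q^2)^2\Big(\frac1{\rho q^2}+\frac1{\rho(1-q-q^2)}\Big)\le2\rho\theta^2q^2.
$$
Substituting $\rho$ and $\theta$, and using $q^2\le\delta^\tau$, completes the proof. ∎

## Appendix E: Proof of Proposition 1

Put $\gamma=\log(1/\delta)/W$, $\lambda=\epsilon/(4W)$, and $\gamma'=\gamma-2\lambda>0$. Let $m(a)=\mathbb E_\nu e^{-\gamma c/a}$, and let $\hat m(a)$ be its empirical version. Both are continuous and non-decreasing for $a>0$, and both tend to one. Define
$$
\tilde a=\sup\{a>0:\ \hat m(a)\le e^{-\gamma+\lambda}\},\qquad\hat a=\frac{\gamma'}{\gamma}\,\tilde a,
$$
with $\sup\emptyset=0$. Note that $\gamma'/\gamma\ge1-\epsilon$ and $\operatorname{Var}\hat m(a)\le m(a)/T$.

Write $A^-=A^-_\nu(\delta)$. If $A^->0$, Lemma 1(b) with deadline $W-1$ gives $m(A^-)\le e^{-\gamma}$. By Chebyshev's inequality,
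$$
\mathbb P(\tilde a<A^-)\le\frac{e^\gamma}{T\lambda^2}.
$$
This bound is trivial if $A^-=0$.

Next, let $a_1=\inf\{a>0:m(a)>e^{-\gamma'}\}$. For each $a>a_1$, Chebyshev's inequality gives
$$
\mathbb P(\tilde a>a)\le\mathbb P\big(\hat m(a)\le e^{-\lambda}m(a)\big)\le\frac{4e^\gamma}{T\lambda^2}.
$$
Letting $a\downarrow a_1$ and adding the two bounds, we have $A^-\le\tilde a\le a_1$ with probability at least $3/4$.

On this event, $\hat a\ge(1-\epsilon)A^-$. If $\hat a>0$, then $\mathbb E_\nu e^{-\gamma'c/\hat a}=m(\tilde a)\le e^{-\gamma'}$, and Lemma 1(a) gives $\Phi_\nu(\hat a)\le e^{\epsilon/2}\delta\le(1+\epsilon)\delta$. If $\hat a=0$, there is no violation. ∎
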